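\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{fullpage}
\usepackage[numbers]{natbib}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ket}[1]{\lvert#1\rangle}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\Gram}{Gram}

\title{Identifying Quantum Measurements from Uncalibrated States\\ via Preparation Diversity}
\author{Claude}
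\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Can a quantum measurement be recovered from its outcome statistics when the probe states are unknown? A set of states is called observationally complete if the minimum-volume explanation of its statistics is always the true measurement, up to a unitary or antiunitary symmetry. For qubits these are the sets that contain a $2$-design, and Dall'Arno, Ho, Buscemi and Scarani conjectured the same in every dimension $d$. We disprove both directions of the conjecture for all $d\ge3$. Our main theorem shows that, for every fixed rank $r<d$, a sample of $O(d^2)$ random states of rank $r$ is observationally complete with high probability. This is the order needed for tomography with perfectly known probes. We also show that observationally complete sets with all purities at most $\gamma$ exist exactly when $\gamma>1/(d-1)$, that every $3$-design is observationally complete, and that the smallest observationally complete set has $(1+o(1))d^2$ elements but never $d^2$. The proof carries the determinant argument that identifies latent actions from diverse demonstrators over to density matrices, where it is only approximate, and makes it exact by a rigidity estimate that is uniform in the dimension.
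\end{abstract}

\section{Introduction}

A quantum detector is usually calibrated by feeding it known states \citep{lundeen}. Those states must themselves have been characterized by another detector. To break this circle one would like to learn a measurement from a source about which almost nothing is known: it has $m$ settings, and each setting reproducibly prepares some state of a $d$-dimensional system.

The difficulty is that imperfections can be moved between the two devices. A perfect source followed by a noisy detector gives the same statistics as a noisy source followed by a perfect detector. Data-driven inference \citep{dbbt,dhbs} chooses among such explanations by taking the measurement whose set of possible outcome distributions has the smallest volume. A set of probes is \emph{observationally complete} if this rule returns the true measurement, up to the symmetries of the state space. For a qubit, a set has this property if and only if it contains a weighted $2$-design, and the smallest examples are the symmetric informationally complete (SIC) sets of $d^2$ states. Both statements were conjectured to hold in all dimensions, the first in \citep{dhbs} and the second in \citep{dbbt}. If they did, the method would need a source of exactly pure states that satisfy exact moment identities, which is a lot to ask of an uncalibrated device.

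We approach the question through an idea from offline reinforcement learning. Schur \citep{schur} observes that unrecorded actions and their effects can be identified when many demonstrators act through shared dynamics. If the demonstrators' policies are sufficiently scattered, then every competing factorization has a larger Gram determinant, even when no demonstrator is deterministic. In our setting the source settings are the demonstrators, the density matrices are their policies, and the detector is the shared dynamics. The analogy suggests that diverse mixed states should be enough. It does not give a proof, because no finite set of quantum states satisfies the analogous scattering condition. We show that an approximate version of the condition, together with a local one, still gives exact identifiability, with tolerances that do not depend on $d$.

Our main result is that $O(d^2)$ random states of any fixed rank $r<d$ are observationally complete with high probability. For $r\ge2$ such a sample contains no pure state at all. We also find the exact purity threshold for observational completeness and the asymptotic size of the smallest complete set. Both conjectures turn out to be false in every dimension $d\ge3$.

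\section{Related Work}

Observational completeness was introduced by Dall'Arno, Buscemi, Bisio and Tosini \citep{dbbt}, and characterized for ball-shaped state spaces by Dall'Arno, Ho, Buscemi and Scarani \citep{dhbs}. The closest result in higher dimension that we know of is due to Dall'Arno \citep{dallarno}: if the probes contain a $2$-design, then the true measurement is \emph{one of} the minimum-volume solutions. These arguments use John's theory and the ball circumscribed about the state space, so they need pure probes. We prove uniqueness, and our main argument uses the inscribed ball, which allows mixed probes.

The freedom to trade preparation errors against measurement errors is a familiar gauge freedom in tomography \citep{jackson}. Self-testing removes it for ensembles of pure states and extremal measurements \citep{navascues}. We make a different kind of statement. It is relative to the minimum-volume rule, but it applies to every informationally complete measurement, however noisy.

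For probability vectors, volume minimization identifies a factorization under the sufficiently scattered condition \citep{fu2015,lin2015,fu2018}. There are versions for other polytopes \citep{tatli} and for noisy data under an expanded condition \citep{barbarino}. Our starting point is the form of the argument in \citep{schur}, which embeds the shared kernel in a Hilbert space and bounds the determinant of any change of factorization by cone duality, Hadamard's inequality and the AM--GM inequality. In these works the latent set is a polytope with finitely many symmetries. The quantum state space is curved and has a continuous symmetry group, and most of our proof deals with these two differences.

We also use several tools from elsewhere. The use of $\varepsilon$-nets to show that a random polytope contains a given convex set follows \citep{naszodi}; we apply it to matrix inequalities. Stability of Wigner's theorem under uniform errors in the transition probabilities is studied in \citep{cuesta}, whereas we need an average-case statement for linear maps and prove it directly. Our small examples extend the $2$-designs of \citep{bodmann,jasper} by test states of the kind used in elementary proofs of Wigner's theorem \citep{geher}. The observation that $3$-designs encode the Jordan product, and hence the shape of the state space, appears in \citep{weiss}.

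\section{Problem Setting}

Let $V$ be the real vector space of Hermitian $d\times d$ matrices, with $\ip XY=\tr(XY)$. We write $\norm\cdot_2$ for the Hilbert--Schmidt norm of a matrix. The set of \emph{states} is $\mathcal D=\{\rho\in V:\rho\succeq0,\ \tr\rho=1\}$, and the \emph{purity} of $\rho$ is $\tr\rho^2$. Pure states are rank-one projectors, and $\E_\psi$ denotes the average over a uniformly random pure state. A \emph{$t$-design} is a finite set of pure states $\psi_i$ for which there are positive weights with $\sum_iw_i\psi_i^{\otimes t}=\E_\psi\psi^{\otimes t}$.

For a linear map $A:V\to V$, we write $A^\top$, $\Tr A$, $\det A$ and $\norm A_F$ for its adjoint, trace, determinant and Frobenius norm as an operator on this $d^2$-dimensional space. Let $\Ad_K(X)=KXK^\dagger$, and let $\mathsf c(X)=\overline X$ be entrywise conjugation. The group of \emph{Wigner symmetries} is
\[
\mathcal W=\{\Ad_U,\ \Ad_U\circ\,\mathsf c\ :\ U\text{ unitary}\}.
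\]
Its elements are orthogonal, and they are exactly the affine symmetries of $\mathcal D$.

\paragraph{Observable and latent objects.}
A \emph{measurement} with outcomes in a measurable space $\Omega$ is a linear map $T$ from $V$ to the finite signed measures on $\Omega$ that sends states to probability measures. The latent objects are a measurement $T^*$ and a set of states $R=\{\rho_1^*,\dots,\rho_m^*\}$. We observe only the outcome laws $p_1,\dots,p_m$ of the $m$ source settings.

\begin{assumption}[Structural assumptions]\label{ass:basic}
The dimension $d$ is known, and the following hold.
\begin{enumerate}[label=(\roman*)]
\item \textbf{Shared measurement:} $p_e=T^*(\rho_e^*)$ for every $e\in[m]$.
\item \textbf{Informational completeness:} $T^*$ is injective.
\end{enumerate}
\end{assumption}

On diagonal matrices, (i) is the mixture model of \citep{schur} at a fixed observation.

\paragraph{Goal.}
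We want to recover $T^*$ and the states up to a common Wigner symmetry. As in \citep{schur}, fix an injective linear map $\Phi$ from signed measures into a Hilbert space; for finite $\Omega$ take the identity. Let $\Gram(T)$ be the Gram matrix of the vectors $\Phi(T(X_a))$, where $(X_a)$ is an orthonormal basis of $V$. The minimum-volume rule is
\begin{equation}\label{eq:minvol}
\begin{aligned}
\min_{T,\rho_1,\dots,\rho_m}\quad&\det\Gram(T)\\
\text{s.t.}\quad&T\text{ is a measurement},\qquad \rho_e\in\mathcal D,\quad T(\rho_e)=p_e\quad(e\in[m]).
\end{aligned}
\end{equation}

\begin{definition}[Observational completeness]\label{def:oc}
A linear map $A:V\to V$ is \emph{admissible} for $R\subseteq\mathcal D$ if it preserves the trace and $A(\rho)\succeq0$ for all $\rho\in R$. The set $R$ is \emph{observationally complete} if it spans $V$ and every admissible $A$ with $|\det A|\ge1$ belongs to $\mathcal W$.
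\end{definition}

Equivalently, $\mathcal D$ is the unique affine image of $\mathcal D$ of least volume that contains $R$. This is the formulation in \citep[Theorem~3]{dbbt}. We record the connection with \eqref{eq:minvol} for general outcome spaces.

\begin{proposition}[Completeness and identifiability]\label{prop:reduction}
Suppose that $R$ spans $V$. Then $R$ is observationally complete if and only if, for every $T^*$ satisfying Assumption~\ref{ass:basic}, the minimizers of \eqref{eq:minvol} are exactly
\[
T=T^*\circ W^{-1},\qquad \rho_e=W(\rho_e^*),\qquad W\in\mathcal W.
\]
\end{proposition}

In particular, if two models with observationally complete state sets generate the same data, then they differ by a Wigner symmetry.

\section{Theoretical Guarantees}

We first describe three obstructions to observational completeness. We then give a sufficient condition whose constants do not depend on the dimension, and verify it for random states. Finally, we determine how mixed and how few the states can be. All proofs are in Appendix~\ref{app:proofs}.

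\begin{proposition}[Non-identifiability]\label{prop:negative}
Let $d\ge3$.
\begin{enumerate}[label=(\roman*)]
\item There is a $2$-design that is not observationally complete.
\item No set of at most $d^2$ states is observationally complete. In particular, no SIC is.
\item No set of states whose purities are all at most $1/(d-1)$ is observationally complete.
\end{enumerate}
\end{proposition}

All three parts come from the map that exchanges two diagonal entries of a matrix. It is a Wigner symmetry when $d=2$, and it does not preserve positivity when $d\ge3$.

\subsection{A dimension-free identifiability criterion}

\begin{definition}[Approximately scattered]
For $\theta\in[0,1]$ let $\mathcal Z_\theta=\{Z\in V:Z\preceq I,\ \norm Z_2\le1+\theta\}$. For $\varepsilon\in[0,1)$, a set $R\subseteq\mathcal D$ is \emph{$(\theta,\varepsilon)$-scattered} if
\[
I-(1-\varepsilon)Z\in\cone(R)\qquad\text{for all }Z\in\mathcal Z_\theta.
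\]
\end{definition}

For diagonal matrices and $\theta=\varepsilon=0$, this is the second-order cone inclusion in the classical sufficiently scattered condition. The parameter $\theta$ enlarges that cone, as in \citep{lin2015,barbarino}, and $\varepsilon$ pulls it away from the boundary. A finite set of quantum states always needs $\varepsilon>0$. Indeed, $I-\psi\in\cone(R)$ forces some state of $R$ to annihilate the pure state $\psi$, and finitely many proper subspaces cannot cover $\mathbb C^d$.

With $\varepsilon>0$, scattering does not exclude a slight dilation of the states about $I/d$. We therefore add a condition on maps near the identity. Write
\[
\tau(A)=1-\Tr A/d^2,\qquad Q_\psi=I-\psi.
\]

\begin{definition}[Stiff]
For $\kappa\ge1$, a set $R\subseteq\mathcal D$ is \emph{$\kappa$-stiff} if every admissible $A$ satisfies
\begin{equation}\label{eq:stiff}
\E_\psi\norm{Q_\psi A(\psi)Q_\psi}_2^2\le\kappa\,\tau(A)^2,
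\qquad
\E_\psi\norm{Q_\psi A(\psi)}_2^2\le\kappa\,\tau(A).
\end{equation}
\end{definition}

To first order around the identity, $\tau(A)$ is the loss of log-volume per dimension. Stiffness says that an admissible map pays such a loss whenever it moves pure states off their own support. Both scattering and stiffness are preserved when states are added to $R$.

\begin{theorem}[Identifiability criterion]\label{thm:criterion}
For every $\theta\in(0,1]$ and $\kappa\ge1$ there is $\varepsilon=\varepsilon(\theta,\kappa)\in(0,1)$ such that, in every dimension $d\ge3$, every $(\theta,\varepsilon)$-scattered and $\kappa$-stiff set is observationally complete.
\end{theorem}

The proof has a global step and a local step. Let $A$ be admissible with $|\det A|\ge1$. The matrices $A^\top(\psi)$ lie in the dual cone of $R$, just as the rows of the change of basis do in \citep{schur}. A continuous form of Hadamard's inequality then shows that $A^\top$ is nearly orthogonal and sends most pure states close to pure states. We deduce that $A$ is close to $\mathcal W$. In the local step, stiffness shows that $A$ is within $O(\tau d)$ of a map $\Ad_K$, after a suitable symmetry has been applied. This gives $\log|\det A|\le d^2(-\tau+O(\tau^2))$, which forces $\tau=0$.

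\subsection{Identifiability from random preparations}

Let $G\in\mathbb C^{d\times r}$ have independent standard complex Gaussian entries, and let $\mu_{d,r}$ be the law of $GG^\dagger/\tr(GG^\dagger)$. This is the usual model of a random state of rank $r$: it is the reduced state of a uniformly random pure state of the system and an $r$-dimensional environment \citep{zyczkowski}.

\begin{theorem}[Identifiability from $O(d^2)$ random states]\label{thm:random}
For every $r\ge1$ there is a constant $C_r$ with the following property. Let $d\ge\max\{3,r+1\}$, let $\alpha\in(0,1)$, and let $R$ consist of
\[
m\ \ge\ C_r\big(d^2+\log(1/\alpha)\big)
\]
independent samples from $\mu_{d,r}$. Then $R$ is observationally complete with probability at least $1-\alpha$.
\end{theorem}

On this event, \eqref{eq:minvol} identifies every informationally complete measurement together with all $m$ states, and it is not told the value of $r$. The order $d^2$ is optimal by Proposition~\ref{prop:negative}(ii).

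The theorem is out of reach of arguments based on designs even for $r=1$. The matrices $\psi^{\otimes2}$ span a space of dimension $\binom{d+1}2^2$, and by analyticity a random one avoids any given proper subspace of it. Hence, for $m<\binom{d+1}2^2$, the sampled matrices $\psi_e^{\otimes2}$ and $\E_\psi\psi^{\otimes2}$ are almost surely linearly independent. Random pure states thus contain no $2$-design until $m$ is of order $d^4$.

Although $A$ has about $d^4$ parameters, $O(d^2)$ samples suffice because we only use compressions of $A(\rho)$ to matrices of size $r+2$. Each compression has $O(d^2)$ parameters, so its positivity on the sample extends to most of the population.

\subsection{How mixed and how few the states can be}

\begin{theorem}[Sharp purity threshold]\label{thm:purity}
Let $d\ge3$. There is an observationally complete set whose states all have purity at most $\gamma$ if and only if $\gamma>1/(d-1)$. In that case the set can be chosen finite.
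\end{theorem}

For comparison, the maximally mixed state has purity $1/d$. The value $1/(d-1)$ is the purity on the sphere inscribed in $\mathcal D$. It equals $1$ only for $d=2$, which explains why pure probes are necessary for qubits and for no larger system.

\begin{theorem}[Designs and minimum size]\label{thm:size}
Let $d\ge3$.
\begin{enumerate}[label=(\roman*)]
\item Every set that contains a $3$-design is observationally complete.
\item Let $q$ be the least prime with $q\ge d-1$. The least size $m_d$ of an observationally complete set satisfies $d^2+1\le m_d\le q^2+q+3d$. In particular, $m_d=(1+o(1))d^2$.
\end{enumerate}
\end{theorem}

The following remarks describe what happens when the hypotheses are weakened.
\begin{itemize}
\item If all states of a finite set $R$ have full rank, then a small dilation about $I/d$ is admissible and $R$ is not observationally complete. The condition $r<d$ in Theorem~\ref{thm:random} is therefore necessary.
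\item If only some source settings follow $\mu_{d,r}$, the conclusion holds as long as there are enough of them. The other states may be arbitrary, and we need not know which are which.
\item If every state passes through the same unknown channel $\Lambda$, invertible as a linear map, then \eqref{eq:minvol} recovers $T^*\circ\Lambda$ and the states before the channel. Noise common to all settings is attributed to the detector.
\end{itemize}

\section{Estimation}

So far the laws $p_e$ were known exactly. Suppose now that $\Omega$ is finite and that we have estimates $\hat p_e$. Replace the constraints $T(\rho_e)=p_e$ in \eqref{eq:minvol} by
\begin{equation}\label{eq:relaxed}
\norm{T(\rho_e)-\hat p_e}_\infty\le\xi\qquad(e\in[m]).
\end{equation}

\begin{proposition}[Consistency]\label{prop:consistency}
Fix $T^*$ satisfying Assumption~\ref{ass:basic} and a finite observationally complete $R$. For every $\delta>0$ there is $\xi_0>0$ such that, if $\max_e\norm{\hat p_e-p_e}_\infty\le\xi\le\xi_0$, then every minimizer of the relaxed program is within distance $\delta$ of $(T^*\circ W^{-1},W\rho_1^*,\dots,W\rho_m^*)$ for some $W\in\mathcal W$.
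\end{proposition}

If $\hat p_e$ is the empirical law of $\ell$ independent runs, then by Hoeffding's inequality the choice $\xi=\sqrt{\log(2m|\Omega|\ell)/(2\ell)}$ bounds all errors with probability at least $1-1/\ell$. The estimator is therefore consistent as $\ell\to\infty$ with a fixed number of settings. The program is nonconvex, and we make no claim about the cost of solving it.

\section{Conclusion}

We asked which sets of unknown states identify a quantum measurement under the minimum-volume rule. Beyond qubits, containing a $2$-design is neither necessary nor sufficient, and SICs never suffice. Diverse preparations do suffice: $O(d^2)$ random states of fixed rank are enough, and suitably chosen states can have any purity above $1/(d-1)$. Our constants $C_r$ are not explicit, since one step uses compactness. It remains open whether $O(d^2)$ random states suffice when the rank grows with $d$, and whether $m_d=d^2+1$.

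\appendix
\section{Proofs}\label{app:proofs}

\paragraph{Choi matrices.}
We extend linear maps on $V$ complex-linearly to all matrices. Let $E_{ij}$ be the matrix units, let $\vect K=\sum_i\ket i\otimes K\ket i$, and put $\iota=\vect I$. The Choi matrix $J(A)=\sum_{ij}E_{ij}\otimes A(E_{ij})$ is Hermitian. Writing $\Gamma$ and $\tr_1$ for the transpose and the trace on the first factor, we have
\begin{gather*}
\tr\big(J(A)J(B)\big)=\ip AB_F,\qquad \Tr A=\iota^\dagger J(A)\iota,\\
J(\Ad_K)=(\vect K)(\vect K)^\dagger,\qquad J(A\circ\mathsf c)=J(A)^\Gamma.
\end{gather*}
If $|K|$ has eigenvalues $k_i$, then $\Ad_{|K|}$ is a positive semidefinite operator on $V$ with eigenvalues $k_ik_j$. So $\Ad_K$ has Frobenius norm $\norm K_2^2$ and nuclear norm $(\tr|K|)^2$.

\paragraph{Moments.}
The matrix $\E_\psi\psi^{\otimes t}$ is the sum of the $t!$ permutations of the tensor factors, divided by $d(d+1)\cdots(d+t-1)$. Expanding the permutations in matrix units gives
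\begin{equation}\label{eq:m2}
d(d+1)\,\E_\psi\ip{A(\psi)}{B(\psi)}=\ip AB_F+\ip{A(I)}{B(I)}
\end{equation}
and, with $J_a=J(A_a)$,
\begin{equation}\label{eq:m3}
\begin{aligned}
&d(d+1)(d+2)\,\E_\psi\tr\big(A_1(\psi)A_2(\psi)A_3(\psi)\big)\\
&\quad=\tr(J_1J_2J_3)+\tr(J_1^\Gamma J_2^\Gamma J_3^\Gamma)
+\sum_{(a,b,c)}\tr\big(\tr_1(J_aJ_b)A_c(I)\big)+\tr\big(A_1(I)A_2(I)A_3(I)\big).
\end{aligned}
\end{equation}
The sum runs over the three cyclic shifts of $(1,2,3)$ and comes from the transpositions. The first two terms come from the $3$-cycles.

Let $V_0\subset V$ be the traceless subspace and let $n=d^2-1$. The vector $u_\psi=(\psi-I/d)/\sqrt{1-1/d}$ is a unit vector of $V_0$ with mean zero. By \eqref{eq:m2}, $\E_\psi\ip{u_\psi}{Mu_\psi}=\Tr M/n$ for every operator $M$ on $V_0$.

\subsection{Proof of Proposition~\ref{prop:reduction}}

Let $(T,\rho_1,\dots,\rho_m)$ be feasible. The laws $p_e$ span $T^*(V)$, which has dimension $d^2$, and they lie in $T(V)$. So $T$ is injective and has the same range as $T^*$. The map $A=T^{-1}\circ T^*$ preserves the trace, as one sees by comparing total masses, and $A(\rho_e^*)=\rho_e$. Thus $A$ is admissible, and
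\[
\det\Gram(T)=\det\Gram(T^*)/(\det A)^2 .
\]
If $R$ is observationally complete, every feasible point that is at least as good as the truth therefore has $A\in\mathcal W$. All points of this form are feasible and have the same value.

Conversely, let $A\notin\mathcal W$ be admissible with $|\det A|\ge1$. Choose $Y_1,\dots,Y_{d^2}$ that span $V_0$ and sum to zero. Let $T^*(X)$ give outcome $x$ the mass $\ip{I/d^2+sY_x}{X}$. For small $s>0$, both $T^*$ and $T^*\circ A^{-1}$ are injective measurements, because $(A^{-1})^\top(I)=I$. The second, with the states $A(\rho_e^*)$, is feasible, is at least as good as the truth, and is not of the stated form. \qed

\subsection{Proof of Proposition~\ref{prop:negative}}\label{app:negative}

Let $S:V\to V$ exchange the entries $X_{11}$ and $X_{22}$ and fix all other entries. It is orthogonal and preserves the trace. It sends the projector onto $\ket1+\ket3$ to a matrix with zero $(1,1)$ entry and nonzero $(1,3)$ entry. That matrix is not positive semidefinite, so $S\notin\mathcal W$.

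(i) Let $q$ be the least prime with $q\ge d-1$, and let $\nu=q^2+q+1$. By Singer's theorem \citep{singer} there are $q+1$ residues modulo $\nu$ whose differences $s_i-s_j$, $i\ne j$, are distinct and nonzero. Keep $d$ of them. For $x\in\mathbb Z_\nu$, let $\psi_x$ be the projector onto $\sum_j\exp(2\pi\mathrm i\,s_jx/\nu)\ket j$. Since $s_i+s_j=s_k+s_l$ holds only when $\{i,j\}=\{k,l\}$,
\[
\frac1\nu\sum_x\psi_x^{\otimes2}=\frac1{d^2}\Big(I\otimes I+\mathrm{SWAP}-\sum_jE_{jj}^{\otimes2}\Big).
\]
Give each $\psi_x$ the weight $d/((d+1)\nu)$ and each $E_{jj}$ the weight $1/(d(d+1))$. This shows that
\begin{equation}\label{eq:design}
R_0=\{\psi_x:x\in\mathbb Z_\nu\}\cup\{E_{11},\dots,E_{dd}\}
\end{equation}
is a $2$-design. The map $S$ fixes every $\psi_x$ and permutes the $E_{jj}$, so it is admissible for $R_0$.

(ii) A spanning set of at most $d^2$ states is a basis of $V$. Let $A$ exchange two of its elements and fix the others. Then $A$ is admissible, has determinant $-1$, and fixes a hyperplane. Suppose $A\in\mathcal W$. Then $A$ is an orthogonal reflection. It moves some pure state to a different pure state, so its normal is proportional to a difference of two pure states. In a suitable orthonormal basis such a difference is a multiple of $E_{11}-E_{22}$. In that basis $A=S$, a contradiction.

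(iii) If $X\in V$ has trace one and a negative eigenvalue, then its other $d-1$ eigenvalues sum to more than one, so $\tr X^2>1/(d-1)$. Since $S$ preserves $\tr X$ and $\tr X^2$, it is admissible for every set of states of purity at most $1/(d-1)$. \qed

\subsection{Proof of Theorem~\ref{thm:criterion}}

Let $b(Y)$ be the Hilbert--Schmidt distance from $Y\in V$ to the nonnegative multiples of pure states.

\begin{lemma}[The dual cone]\label{lem:dual}
If $R$ is $(\theta,\varepsilon)$-scattered and $\ip Y\rho\ge0$ for all $\rho\in R$, then
\[
\norm Y_2+\frac\theta3\,b(Y)\le\frac{\tr Y}{1-\varepsilon}.
\]
\end{lemma}

\begin{proof}
We may assume $\norm Y_2=1$, so that $b(Y)\le1$. Scattering gives $\tr Y\ge(1-\varepsilon)\ip YZ$ for all $Z\in\mathcal Z_\theta$. It suffices to find $Z_1\preceq I$ with $\norm{Z_1}_2\le\sqrt2$ and $\ip Y{Z_1}\ge1+b(Y)/3$, since we can then take $Z=(1-\theta)Y+\theta Z_1\in\mathcal Z_\theta$.

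Let $a$ be the largest eigenvalue of $Y$, with a rank-one eigenprojector $\varphi$. If $a\le1/\sqrt2$, take $Z_1=\sqrt2\,Y$. Otherwise let $b'=\norm{Y-a\varphi}_2=\sqrt{1-a^2}\ge b(Y)$, and take $Z_1=\varphi+(Y-a\varphi)/b'$, omitting the second term if $b'=0$. Then $\ip Y{Z_1}=a+b'\ge1+b'/2$, because $1-a=b'^2/(1+a)\le b'/2$.
\end{proof}

\begin{lemma}[Maps that nearly preserve pure states]\label{lem:wigner}
Consider a sequence of dimensions $d\ge3$ and orthogonal maps $O:V\to V$ with $O(I)=I$. If $\E_\psi\tr\big(O(\psi)^3\big)\to1$, then $\min_{W\in\mathcal W}\norm{O-W}_F/d\to0$.
\end{lemma}

\begin{proof}
It suffices to show that every subsequence has a further subsequence along which the conclusion holds. So we may assume that $d$ is constant or that $d\to\infty$.

If $d$ is constant, we may assume that $O$ converges. A unit vector $X\in V$ has $\tr X^3\le1$, with equality only for pure states. So the limit maps every pure state to a pure state, and it preserves inner products. By Wigner's theorem \citep{geher}, such a map belongs to $\mathcal W$.

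Now let $d\to\infty$, and put $X=J(O)/d$, so that $\norm X_2=\norm{X^\Gamma}_2=1$. The sum $\sum_aF_aF_a^\dagger$ is the same for all orthonormal bases $(F_a)$ of the complex matrices. Hence
\[
\tr_1\big(J(O)^2\big)=\sum_{ij}O(E_{ij})O(E_{ij})^\dagger=dI .
\]
By \eqref{eq:m3},
\[
d(d+1)(d+2)\,\E_\psi\tr\big(O(\psi)^3\big)=d^3\big(\tr X^3+\tr (X^\Gamma)^3\big)+3d^2+d .
\]
Let $P_1$ and $P_2$ be the squares of the positive parts of $X$ and $X^\Gamma$. Dropping the negative eigenvalues gives
\[
s\coloneqq\tr P_1^{3/2}+\tr P_2^{3/2}=\tr\big(X(P_1+P_2^\Gamma)\big)\ge1-o(1).
\]
Let $a\le1$ be the largest of all eigenvalues of $X$ and $X^\Gamma$. By Cauchy--Schwarz,
\[
s^2\le\tr P_1^2+\tr P_2^2+2\tr(P_1^\Gamma P_2)\le as+2\tr(P_1^\Gamma P_2).
\]
The map $Z\mapsto(\tr Z)I-Z^{\mathsf T}=\sum_{i<j}(E_{ij}-E_{ji})Z(E_{ij}-E_{ji})^\dagger$ is completely positive. Applying it to the first factor of $P_1$ yields
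\[
P_1^\Gamma\preceq I\otimes\tr_1P_1\preceq I\otimes\tr_1(X^2)=(I\otimes I)/d .
\]
As $P_2\succeq0$ and $\tr P_2\le1$, we obtain $s^2\le as+2/d$. Therefore $a\to1$.

Replacing $O$ by $O\circ\mathsf c$ if necessary, assume that $a$ is an eigenvalue of $X$. Write an eigenvector as $\vect K$ with $\norm K_2^2=d$, and let $K=U|K|$ with $U$ unitary. Since $O$ has operator norm one,
\[
ad^2=\ip O{\Ad_K}_F\le(\tr|K|)^2=\ip{\Ad_U}{\Ad_K}_F .
\]
The maps $O$, $\Ad_K$ and $\Ad_U$ all have Frobenius norm $d$. Hence $\norm{O-\Ad_U}_F\le2d\sqrt{2-2a}=o(d)$.
\end{proof}

\begin{lemma}[Global determinant bound]\label{lem:global}
For all $\theta\in(0,1]$ and $\delta>0$ there is $\varepsilon\in(0,1)$ such that the following holds for all $d\ge3$. If $A$ is admissible for a $(\theta,\varepsilon)$-scattered set and $|\det A|\ge1$, then $\norm{A-W}_F\le\delta d$ for some $W\in\mathcal W$.
\end{lemma}

\begin{proof}
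Take any sequence of such maps $A$, in arbitrary dimensions, with $\theta$ fixed and $\varepsilon\to0$. We show that their distance to $\mathcal W$, divided by $d$, tends to zero. Since $\mathcal W$ is closed under adjoints, we may work with $B=A^\top$, which satisfies $B(I)=I$. Let $B_0$ be the compression of $B$ to $V_0$, so that $\det B_0=\det A$. For a uniformly random pure state $\psi$, put
\[
Y=B(\psi),\qquad t=\tr Y,\qquad w=\norm{B_0u_\psi}_2>0 .
\]
Then $\E t=1$, and
\begin{equation}\label{eq:Y}
Y=tI/d+\sqrt{1-1/d}\;B_0u_\psi,\qquad \norm Y_2^2=t^2/d+(1-1/d)w^2 .
\end{equation}
For $\rho\in R$ we have $\ip Y\rho=\ip\psi{A(\rho)}\ge0$. So Lemma~\ref{lem:dual} applies to $Y$. With \eqref{eq:Y} it gives
\[
w\le ct,\qquad\text{where }c=\big(1+\tfrac32((1-\varepsilon)^{-2}-1)\big)^{1/2}\to1 .
\]
In place of Hadamard's inequality we use concavity of the logarithm. With $M=B_0^\top B_0$,
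\[
0\le\tfrac1n\log\det M=\E\ip{u_\psi}{(\log M)u_\psi}\le\E\log\ip{u_\psi}{Mu_\psi}=2\,\E\log w .
\]
Thus $1\le\E w\le c$. The nonnegative variables $w-1-\log w$ and $ct-w$ both have mean at most $c-1$. Hence $w\to1$ and $t\to1$ in probability. By \eqref{eq:Y} and Lemma~\ref{lem:dual}, $\norm Y_2\to1$ and $b(Y)\to0$ in probability. So the distance from $Y$ to the pure states tends to zero in probability.

Since $t=\ip{A(I)}\psi\ge0$ for every $\psi$, the matrix $A(I)/d$ is a state. Therefore $t$ is a convex combination of variables $d\ip\varphi\psi$ with $\varphi$ pure. Each has third moment $6d^2/((d+1)(d+2))\le6$, so $\E t^3\le6$. It follows that $t^2$ and $w^2$ are uniformly integrable, and that $t\to1$ and $w\to1$ in $L^2$.

Let $s_1,\dots,s_n$ be the singular values of $B_0$, and let $O_0$ be its orthogonal polar factor. Using $(s-1)^2\le s^2-1-2\log s$ and $\sum_i\log s_i\ge0$, we get
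\[
\tfrac1n\norm{B_0-O_0}_F^2=\tfrac1n\sum_i(s_i-1)^2\le\tfrac1n\sum_is_i^2-1=\E w^2-1\to0 .
\]
Extend $O_0$ to an orthogonal map $O$ on $V$ by $O(I)=I$. By \eqref{eq:Y},
\[
\E\norm{B(\psi)-O(\psi)}_2^2\le\E(t-1)^2+\tfrac1n\norm{B_0-O_0}_F^2\to0 .
\]
By \eqref{eq:m2}, this implies $\norm{B-O}_F/d\to0$. It also implies that the distance from the unit vector $O(\psi)$ to the pure states tends to zero in probability. The function $X\mapsto\tr X^3$ is bounded by $1$ and $3$-Lipschitz on the unit ball of $V$, so $\E\tr\big(O(\psi)^3\big)\to1$. Lemma~\ref{lem:wigner} completes the proof.
\end{proof}

The local step needs two more inequalities.

\begin{lemma}[Compression to the kernel]\label{lem:gap}
If $d\ge3$ and $N:V\to V$ satisfies $J(N)\iota=0$, then
\[
\E_\psi\norm{N(\psi)}_2^2\le5\,\E_\psi\norm{Q_\psi N(\psi)Q_\psi}_2^2 .
\]
\end{lemma}

\begin{proof}
Apply \eqref{eq:m3} to $(\id,N,N)$. Here $J_1=\iota\iota^\dagger$, so every term containing $J_1J(N)$ or $J(N)J_1$ vanishes. Also $J_1^\Gamma=\mathrm{SWAP}$ has operator norm one. Together with \eqref{eq:m2}, this gives
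\[
\E_\psi\tr\big(\psi N(\psi)^2\big)\le\frac{2\norm N_F^2+\norm{N(I)}_2^2}{d(d+1)(d+2)}\le\frac2{d+2}\,\E_\psi\norm{N(\psi)}_2^2 .
\]
Now use $\norm{Q_\psi XQ_\psi}_2^2=\norm X_2^2-2\tr(\psi X^2)+\ip\psi X^2$ and $1-4/(d+2)\ge1/5$.
\end{proof}

\begin{lemma}[Determinants near a positive operator]\label{lem:det}
If $A$ and $P$ are operators on $V$ and $P$ is positive semidefinite, then
\[
\log|\det A|\le\Tr A-d^2+32\norm{A-P}_F^2 .
\]
\end{lemma}

\begin{proof}
For $\lambda=x+\mathrm iy$ let $\Delta=\dist(\lambda,[0,\infty))$. We claim that $\log|\lambda|\le x-1+32\Delta^2$. If $x\ge1/8$, then $\log|\lambda|\le\log x+y^2/(2x^2)\le x-1+32y^2$. If $|\lambda|\le1/4$, then $\log|\lambda|\le-5/4\le x-1$. In the remaining case $\Delta\ge|\lambda|-1/8\ge|\lambda|/2$, and $\log|\lambda|-x+1\le2|\lambda|\le8|\lambda|^2\le32\Delta^2$.

Choose an orthonormal basis of the complexification of $V$ in which $A$ is triangular. The diagonal entries of $A$ are its eigenvalues $\lambda_i$, and those of $P$ are nonnegative. Hence $\sum_i\dist(\lambda_i,[0,\infty))^2\le\norm{A-P}_F^2$. Summing the claim over $i$ proves the lemma.
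\end{proof}

\begin{lemma}[Local rigidity]\label{lem:local}
Let $d\ge3$, and let $A$ be admissible for a $\kappa$-stiff set. If $|\det A|\ge1$ and $\tau(A)\le1/(20000\kappa^2)$, then $A\in\mathcal W$.
\end{lemma}

\begin{proof}
Composing on the left with $\Ad_U$, for $U$ unitary, preserves admissibility and $|\det A|$. So we may assume that $\tau\coloneqq\tau(A)\le\tau(\Ad_U\circ A)$ for every unitary $U$. The second inequality in \eqref{eq:stiff} shows that $\tau\ge0$.

Define $H$ by $J(A)\iota=d\big((1-\tau)\iota+\vect H\big)$. Since $\iota^\dagger J(A)\iota=(1-\tau)d^2$, we have $\tr H=0$. Define $N$ by
\[
A(X)=(1-\tau)X+HX+XH^\dagger+N(X).
\]
Then $J(N)=J(A)-(1-\tau)\iota\iota^\dagger-(\vect H)\iota^\dagger-\iota(\vect H)^\dagger$, and so $J(N)\iota=0$. Moreover,
\[
Q_\psi A(\psi)Q_\psi=Q_\psi N(\psi)Q_\psi,\qquad Q_\psi A(\psi)=Q_\psi H\psi+Q_\psi N(\psi).
\]
Stiffness and Lemma~\ref{lem:gap} give $\E\norm{N(\psi)}_2^2\le5\kappa\tau^2$. By \eqref{eq:m2}, $\norm N_F\le3\kappa\tau d$. Since $H$ is traceless,
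\[
\frac{\norm H_2^2}{d+1}=\E\big[\tr(H^\dagger H\psi)-|\tr(H\psi)|^2\big]=\E\norm{Q_\psi H\psi}_2^2\le2\kappa\tau+10\kappa\tau^2 .
\]
As $\tau\le1/2$, this gives $\norm H_2^2\le10\kappa\tau d$.

Put $K=\sqrt{1-\tau}\,I+H/\sqrt{1-\tau}$. Then $A-\Ad_K=N-\Ad_H/(1-\tau)$, and therefore $\norm{A-\Ad_K}_F\le23\kappa\tau d$. Write $K=U|K|$ with $U$ unitary, and apply Lemma~\ref{lem:det} to $\Ad_{U^\dagger}\circ A$ and $P=\Ad_{|K|}$. By the minimality of $\tau$,
\[
0\le\log|\det A|\le d^2\big(-\tau+32\cdot23^2\kappa^2\tau^2\big).
\]
Since $32\cdot23^2<20000$, we conclude that $\tau=0$. Then $N=0$ and $H=0$, so $A=\id$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:criterion}]
Take $\varepsilon$ from Lemma~\ref{lem:global} with $\delta=1/(20000\kappa^2)$. A scattered set spans $V$, since its cone contains a ball. Let $A$ be admissible with $|\det A|\ge1$, and choose $W\in\mathcal W$ with $\norm{A-W}_F\le\delta d$. The map $W^{-1}A$ is admissible, has the same absolute determinant, and satisfies $\tau(W^{-1}A)=\ip W{W-A}_F/d^2\le\delta$. By Lemma~\ref{lem:local} it lies in $\mathcal W$, and hence so does $A$.
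\end{proof}

\subsection{Proof of Theorem~\ref{thm:random}}

The first lemma is the only place where the sample enters.

\begin{lemma}[Positivity extends from the sample]\label{lem:net}
For every integer $k\ge1$ and every $\eta\in(0,1)$ there is $C(k,\eta)$ such that the following holds. Let $R$ consist of $m\ge C(k,\eta)(d^2+\log(1/\alpha))$ independent samples from a law $\mu$ on $\mathcal D$. With probability at least $1-\alpha$, every linear map $M$ from $V$ to the Hermitian $k\times k$ matrices satisfies
\begin{equation}\label{eq:net}
M(\rho)\succeq0\text{ for all }\rho\in R\quad\Longrightarrow\quad\mu\{\rho:M(\rho)\not\succeq0\}\le\eta .
\end{equation}
\end{lemma}

\begin{proof}
Suppose that a class of sets has $p$ real parameters, and that membership is a fixed Boolean combination of $s$ polynomial inequalities of degree at most $D$. Then its VC dimension is at most $2p\log_2(8\mathrm eDs)$ \citep{goldberg}. The map $M$ has $p=k^2d^2$ parameters. We have $M(\rho)\succeq0$ exactly when the $k$ elementary symmetric functions of its eigenvalues are nonnegative, and these are polynomials of degree at most $2k$ in $(M,\rho)$. So the sets $\{\rho:M(\rho)\not\succeq0\}$ have VC dimension $v\le2k^2d^2\log_2(16\mathrm ek^2)$. By the $\varepsilon$-net theorem \citep{blumer}, a sample of size at least $\max\{(4/\eta)\log_2(2/\alpha),\,(8v/\eta)\log_2(13/\eta)\}$ meets every such set of measure greater than $\eta$, with probability at least $1-\alpha$.
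\end{proof}

The second lemma relates mixed states to the pure-state averages in \eqref{eq:stiff}. Denote the two left-hand sides there by $I_1(A)$ and $I_2(A)$.

\begin{lemma}[Orbit averages]\label{lem:orbit}
Let $d\ge3$, let $\sigma$ be a state, and let $\varphi_0$ be a pure state with $\sigma\varphi_0=0$. Put $(\rho,\varphi)=(\Ad_U\sigma,\Ad_U\varphi_0)$ with $U$ Haar distributed, and let
\[
\beta(\sigma)=\frac{\tr\sigma^2-1/(d-1)}{1-1/(d-1)}\in[0,1].
\]
Then every trace-preserving $A$ satisfies
\[
\E\ip\varphi{A(\rho)}=\frac{d\,\tau(A)}{d^2-1},\qquad
\E\ip\varphi{A(\rho)}^2\ge\frac{\beta(\sigma)I_1(A)}{d(d-1)},\qquad
\E\ip\varphi{A(\rho)^2}\ge\frac{\beta(\sigma)I_2(A)}{d-1}.
\]
\end{lemma}

\begin{proof}
Given $\varphi$, let $\psi$ be a uniformly random pure state orthogonal to $\varphi$. Conditionally on $\varphi$, both $\rho$ and $\psi$ have mean $(I-\varphi)/(d-1)$. The unitary group of $\ker\varphi$ acts irreducibly on the traceless Hermitian operators on $\ker\varphi$. So both conditional covariances are multiples of the identity on that space, and comparing traces shows that their ratio is $\beta(\sigma)$. It follows that $\E[q(\rho)\mid\varphi]\ge\beta(\sigma)\E[q(\psi)\mid\varphi]$ for every positive semidefinite quadratic form $q$ depending on $\varphi$. It therefore suffices to prove the claims with $\psi$ in place of $\rho$ and $1$ in place of $\beta(\sigma)$.

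The state $\psi$ is uniform, and given $\psi$, the state $\varphi$ is uniform on the range of $Q_\psi$. For $X=A(\psi)$ we thus have
\begin{gather*}
\E[\ip\varphi X\mid\psi]=\frac{1-\ip\psi X}{d-1},\qquad
\E[\ip\varphi X^2\mid\psi]\ge\frac{\norm{Q_\psi XQ_\psi}_2^2}{d(d-1)},\qquad
\E[\ip\varphi{X^2}\mid\psi]=\frac{\norm{Q_\psi X}_2^2}{d-1}.
\end{gather*}
Finally, \eqref{eq:m2} gives $1-\E\ip\psi{A(\psi)}=d\,\tau(A)/(d+1)$.
\end{proof}

We will use the following consequence of the first formula. If $\bar f=\E\ip\varphi{A(\rho)}\ge0$, then
\begin{equation}\label{eq:fbar}
d(d-1)\bar f^2\le\tau(A)^2,\qquad (d-1)\bar f\le\tau(A).
\end{equation}
We also use Gaussian hypercontractivity \citep[Chapter~5]{janson}. If $f$ is a real polynomial of degree at most $D$ in independent Gaussian variables and $L=3^{D/2}$, then
\begin{equation}\label{eq:hyper}
\norm f_{L^4}\le L\norm f_{L^2},\qquad\text{and hence, by H\"older's inequality,}\qquad\norm f_{L^2}\le L^2\,\E|f| .
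\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
Put $k=r+2$ and $\mu=\mu_{d,r}$. Fix a finite set $R$ that satisfies \eqref{eq:net} for all $M$. By Lemma~\ref{lem:net}, it suffices to show that $R$ is observationally complete once $\eta$ is small enough in terms of $r$ alone. All random variables below are auxiliary, and $R$ stays fixed.

\medskip\noindent\emph{Step 1: two moment inequalities.}
Let $L=3^{2r+2}$ and assume $\eta\le1/(16L^4)$. Let $A$ be admissible. Take independent standard complex Gaussian arrays $G\in\mathbb C^{d\times r}$, $F\in\mathbb C^{d\times(r+1)}$ and $y\in\mathbb C^d$. Let $z\in\mathbb C^{r+1}$ be the vector of signed maximal minors of the $r\times(r+1)$ matrix $G^\dagger F$, and put $x=Fz$. Then $G^\dagger x=0$. Since $d\ge r+1$, we have $x\ne0$ almost surely. Define
\[
f=x^\dagger A(GG^\dagger)x,\qquad g=x^\dagger A(GG^\dagger)y,\qquad h=y^\dagger A(GG^\dagger)y .
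\]
These are polynomials of degree at most $4r+4$ in the underlying real Gaussian variables.

For each fixed $(F,y)$, apply \eqref{eq:net} to $M(X)=[F\ y]^\dagger A(X)[F\ y]$. The vectors $x$ and $y$ lie in the column space of $[F\ y]$. By Fubini's theorem, outside an event of probability at most $\eta$,
\[
f\ge0,\qquad h\ge0,\qquad |g|^2\le fh .
\]
By Cauchy--Schwarz and \eqref{eq:hyper},
\[
\E f\ge\E|f|-2\sqrt\eta\,\norm f_{L^2}\ge\norm f_{L^2}/(2L^2),
\]
and the same holds for $h$. Applying \eqref{eq:hyper} to the real and imaginary parts of $g$ gives $\norm{\,|g|^2}_{L^2}\le L^2\E|g|^2$. Hence $\E|g|^2\le\norm f_{L^2}\norm h_{L^2}+\sqrt\eta\,L^2\E|g|^2$. We conclude that
\begin{equation}\label{eq:fgh}
\E f\ge0,\qquad \E f^2\le4L^4(\E f)^2,\qquad \E|g|^2\le6L^4\,\E f\;\E h .
\end{equation}

\medskip\noindent\emph{Step 2: stiffness.}
Put $a=x^\dagger x$, $s=\tr(GG^\dagger)$, $\rho=GG^\dagger/s$, $\varphi=xx^\dagger/a$ and $\beta=\beta(\rho)$. Then $\rho\varphi=0$, and
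\[
f=as\ip\varphi{A(\rho)},\qquad \E_y|g|^2=as^2\ip\varphi{A(\rho)^2},\qquad \E_yh=s .
\]
Replacing $(G,F)$ by $(UG,UF)$, for an independent Haar unitary $U$, preserves the joint law. It fixes $a$, $s$ and $\beta$, and it conjugates $\rho$ and $\varphi$ by $U$. We average over $U$ first and use Lemma~\ref{lem:orbit}. Then \eqref{eq:fgh} and \eqref{eq:fbar} give
\begin{equation}\label{eq:weighted}
\E[\beta a^2s^2]\,I_1(A)\le4L^4\,\E[as]^2\,\tau(A)^2,\qquad
\E[\beta as^2]\,I_2(A)\le6L^4\,\E[as]\,\E[s]\,\tau(A).
\end{equation}
We claim that there is $c_r\in(0,1]$, independent of $d$, with
\[
\E[\beta a^2s^2]\ge c_r\,\E[as]^2,\qquad \E[\beta as^2]\ge c_r\,\E[as]\,\E[s].
\]
Suppose first that $d\ge r+2$. Since $\tr\rho^2\ge1/r$, we have $\beta\ge1/(r(r+1))$. The first inequality then follows from Jensen's inequality. For the second, note that $a=s^ra'$, where $a'$ is a function of $(G/\sqrt s,F)$ and is therefore independent of $s$. It remains to use $\E s^{r+2}\ge\E s^{r+1}\,\E s$. The only other case is the single dimension $d=r+1$, where $r\ge2$. There the nonzero eigenvalues of $\rho$ are almost surely distinct, so $\beta>0$ almost surely, and the claim holds after decreasing $c_r$.

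By \eqref{eq:weighted}, $R$ is $\kappa$-stiff with $\kappa=6L^4/c_r$, which depends only on $r$.

\medskip\noindent\emph{Step 3: scattering.}
Let $\varepsilon=\varepsilon(1,\kappa)$ be given by Theorem~\ref{thm:criterion}. Suppose that $\Theta=I-(1-\varepsilon)Z$ lies outside $\cone(R)$ for some $Z\in\mathcal Z_1$. By Farkas' lemma there is $Y\in V$ with $\ip Y\rho\ge0$ on $R$ and $\ip Y\Theta<0$. Applying \eqref{eq:net} to $M(X)=\ip YX I_k$ gives
\[
\Prob\big(\ip Y{GG^\dagger}<0\big)\le\eta .
\]
We have $\Theta\succeq\varepsilon I$ and $\norm{\Theta-I}_2\le2$. Put $\tilde G=\Theta^{1/2}G$. The quadratic polynomial $\ip Y{\tilde G\tilde G^\dagger}$ is nonconstant and has mean $r\ip Y\Theta<0$. Let $\zeta$ be this polynomial minus its mean. By \eqref{eq:hyper} with $D=2$,
\[
\norm\zeta_{L^2}/9\le\E|\zeta|=2\,\E\max\{-\zeta,0\}\le2\norm\zeta_{L^2}\,\Prob(\zeta<0)^{1/2}.
\]
Hence $\Prob\big(\ip Y{\tilde G\tilde G^\dagger}<0\big)\ge1/324$. If $\lambda_i$ are the eigenvalues of $\Theta$, the Kullback--Leibler divergence of the law of $\tilde G$ from that of $G$ is
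\[
r\sum_i(\lambda_i-1-\log\lambda_i)\le r\sum_i(\lambda_i-1)^2/\lambda_i\le4r/\varepsilon .
\]
The data-processing inequality for the event above now yields $\frac1{324}\log(1/\eta)-\log2\le4r/\varepsilon$. This is false when $\eta$ is small enough in terms of $r$. For such $\eta$, the set $R$ is $(1,\varepsilon)$-scattered as well as $\kappa$-stiff, and Theorem~\ref{thm:criterion} applies.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:purity}}

Necessity is Proposition~\ref{prop:negative}(iii). Let $\gamma>1/(d-1)$. We construct a stiff set and a scattered set and take their union.

Choose a state $\sigma$ of rank $d-1$ with $1/(d-1)<\tr\sigma^2\le\gamma$, so that $\beta(\sigma)>0$. Let $(\rho,\varphi)$ be as in Lemma~\ref{lem:orbit}. By Carath\'eodory's theorem there are finitely many points $(\rho_i,\varphi_i)$ of this compact orbit, with positive weights $w_i$, that reproduce the mean of every polynomial of degree at most four in $(\rho,\varphi)$. Let $R_1=\{\rho_i\}$, and let $A$ be admissible for $R_1$. Since $0\preceq A(\rho_i)\preceq I$, the numbers $f_i=\ip{\varphi_i}{A(\rho_i)}$ satisfy $f_i\ge\ip{\varphi_i}{A(\rho_i)^2}\ge0$. With $\bar f=\sum_iw_if_i$, we get
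\[
\E\ip\varphi{A(\rho)}^2=\sum_iw_if_i^2\le\bar f^2/\min_iw_i,\qquad \E\ip\varphi{A(\rho)^2}\le\bar f .
\]
By Lemma~\ref{lem:orbit} and \eqref{eq:fbar}, $R_1$ is $\kappa$-stiff with $\kappa=1/(\beta(\sigma)\min_iw_i)$.

Next choose $\theta\in(0,1]$ with $d-(1+\theta)^2\ge1/\gamma$, and let $\varepsilon=\varepsilon(\theta,\kappa)$. The compact convex set $(1-\varepsilon)\mathcal Z_\theta$ lies in the interior of $\mathcal Z_\theta$. So it is contained in the convex hull of finitely many $Z_j\in\mathcal Z_\theta$. Each $X_j=I-Z_j$ is positive semidefinite and nonzero, and $R_2=\{X_j/\tr X_j\}$ is $(\theta,\varepsilon)$-scattered. The squared distance from $I$ to the line through $X_j$ is
\[
d-(\tr X_j)^2/\norm{X_j}_2^2\le\norm{Z_j}_2^2\le(1+\theta)^2 .
\]
Thus every state of $R_2$ has purity at most $\gamma$. By Theorem~\ref{thm:criterion}, $R_1\cup R_2$ is observationally complete. \qed

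\subsection{Proof of Theorem~\ref{thm:size}}

We start with the equality case of the volume bound in \citep{dhbs,dallarno}.

\begin{lemma}\label{lem:john}
If $R$ contains a $2$-design, then that design spans $V$. Moreover, every admissible $A$ with $|\det A|\ge1$ is orthogonal and maps the pure states of $R$ to pure states.
\end{lemma}

\begin{proof}
Over the design, $u_\psi$ has mean zero and covariance $\id/n$ on $V_0$, so the design spans $V$. Let $Z=A(I/d)-I/d$, and let $A_0$ be the restriction of $A$ to $V_0$, so that $\det A_0=\det A$. Every state is within distance $\sqrt{1-1/d}$ of $I/d$. Averaging $\norm{A(\psi)-I/d}_2^2$ over the design gives
\[
\norm Z_2^2+(1-1/d)\norm{A_0}_F^2/n\le1-1/d .
\]
By the AM--GM inequality, $\norm{A_0}_F^2/n\ge|\det A_0|^{2/n}\ge1$. So $Z=0$ and all singular values of $A_0$ equal one. Hence $A$ is orthogonal, and it maps each pure state of $R$ to a state of purity one.
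\end{proof}

(i) A $3$-design is a $2$-design, so Lemma~\ref{lem:john} applies to any admissible $A$ with $|\det A|\ge1$. The cubic $\tr\big(A(\psi)^3\big)$ equals one on the design, and therefore has uniform average one. It is continuous and at most one, because $\norm{A(\psi)}_2=1$. So $A(\psi)$ is pure for every pure $\psi$, and Wigner's theorem gives $A\in\mathcal W$.

(ii) The lower bound is Proposition~\ref{prop:negative}(ii). For the upper bound, describe pure states by vectors up to scaling. Add to the design $R_0$ of \eqref{eq:design} the states
\[
\ket1+\ket j,\qquad \ket1+\mathrm i\ket j\qquad(2\le j\le d),\qquad\text{and}\qquad(1,\mathrm i,\dots,\mathrm i).
\]
The resulting set $R$ has at most $q^2+q+3d$ elements. Let $A$ be admissible with $|\det A|\ge1$. By Lemma~\ref{lem:john}, it maps $R$ to pure states and preserves inner products.

After composing with a unitary conjugation, we may assume that $A$ fixes every $E_{jj}$. It then preserves the diagonal of every matrix. After composing with a diagonal unitary conjugation, we may assume that it also fixes every $\ket1+\ket j$. Comparing overlaps with this state shows that $\ket1+\mathrm i\ket j$ is sent to $\ket1+\mathrm i\chi_j\ket j$ for some $\chi_j\in\{\pm1\}$.

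Now consider a state $(1,z_2,\dots,z_d)$ of $R$ with all $|z_j|=1$. Its image has the same form, and its overlaps with the states above force
\[
z_j\longmapsto\operatorname{Re}z_j+\mathrm i\chi_j\operatorname{Im}z_j .
\]
In particular, $\psi_0=(1,\dots,1)$ is fixed, and $(1,\mathrm i,\dots,\mathrm i)$ is sent to $(1,\mathrm i\chi_2,\dots,\mathrm i\chi_d)$. The overlap of these two states is preserved, so $1+(\sum_j\chi_j)^2=1+(d-1)^2$. Hence all $\chi_j$ are equal. Composing with $\mathsf c$ if necessary, we may assume that they equal one. Then $A$ fixes the spanning set $R_0$, so $A=\id$. This proves that $R$ is observationally complete. Finally, $q=(1+o(1))d$ by the prime number theorem. \qed

\subsection{Proof of Proposition~\ref{prop:consistency}}

For finite $\Omega$, the set of all tuples $(T,\rho_1,\dots,\rho_m)$ of a measurement and $m$ states is compact. The true tuple satisfies \eqref{eq:relaxed}, so minimizers exist and have value at most $\det\Gram(T^*)$. If the claim failed, there would be a convergent sequence of minimizers, with $\xi\to0$, that stays at distance at least $\delta$ from the orbit of the true tuple under $\mathcal W$. Along this sequence $\norm{T(\rho_e)-p_e}_\infty\le2\xi$. The limit is therefore feasible for \eqref{eq:minvol} and has value at most $\det\Gram(T^*)$. By Proposition~\ref{prop:reduction} it lies in that orbit, a contradiction. \qed

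\end{document}
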